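# Counting the restricted median lines that do not touch the forbidden region

Claude

*Autonomous unpublished manuscript*

**Abstract:** A median line that must avoid a forbidden region need not touch that region, even when all unrestricted optima are forbidden. We fix $M\ge3$ non-collinear weighted facilities and a norm, let the region vary, and ask how many lines can be optimal without touching it. For every smooth and strictly convex norm the maximum is exactly $\binom M2-\lfloor (M-3)/2\rfloor$. For other norms we count lines that are unique optima. Their number is bounded precisely for block norms, and it is linear for some norms. For unit weights, and norms whose unit circle has a $C^2$ arc of nonzero curvature, it can be as large as $Me^{\Omega(\sqrt{\log M})}$. In that case the maximum is $M^{1+o(1)}$ if and only if the halving line conjecture holds.

## 1 Introduction

A median line minimizes the sum of weighted distances to $M$ existing facilities in the plane. Schöbel [Sch99] studied this problem when the line may not cross a forbidden region $R$. For the vertical distance she showed that, once all unrestricted optima are forbidden, every solution is a tangent to $R$. She also gave an example in which this fails for a block norm. Accordingly, her candidate set for arbitrary norms contains, besides certain tangents, all $\binom M2$ lines through two facilities.

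We ask how far the failure can go. *If the facilities, the weights and the norm are fixed, how many different lines can be optimal for some $R$ without touching it?* We call such lines free. They turn out to be the local minima of the unrestricted objective.

Some median line always passes through two facilities and has at most half of the weight on either side [MN80, KM93, MS98]. The exact algorithms of [YKII88] examine the lines with this property. There can be quadratically many: the zonotope sections of Rörig, Witte and Ziegler [RWZ09], which build on examples of Eppstein et al., translate into about $M^2/4$ of them. But this property does not involve the norm, and it does not make a line locally optimal. Conditions for local optimality in the Euclidean case are studied in [LZ14], and [Kri92] counts the local minima of a different objective, the least median of squares. We know of no earlier superlinear lower bound on the number of local minima of the median line problem.

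Our main result (Theorem 2) gives the exact maximum for each smooth and strictly convex norm, including the Euclidean norm and $l_p$ for $1<p<\infty$. In a single instance, all but $\lfloor (M-3)/2\rfloor$ of the $\binom M2$ candidates can be the unique solution for a suitable forbidden triangle. The upper bound is a short count. The work lies in making all these lines locally optimal at once for a prescribed norm, which is impossible for some norms that are not block norms (Theorem 1). For unit weights, and norms with a curved $C^2$ arc, we show how to turn any point set with many halving lines into one with many local minima (Theorems 3 and 4).

Section 2 contains the definitions and optimality conditions. Section 3 treats norms with few free lines, Section 4 smooth and strictly convex norms, and Section 5 the unweighted problem. Section 6 discusses extensions.

## 2 Problem description and basic concepts

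### 2.1 Free lines

The facilities $A_1,\dots,A_M$ are distinct and not all collinear. They have weights $w_m>0$ with sum $W$. Let $\gamma$ be a norm with unit ball $B$ and dual norm $N(u)=\max_{X\in B}\langle u,X\rangle$. The objective value of the line $l=\{X:\langle u,X\rangle=c\}$ is
$$f(l)=\sum_m w_m d(A_m,l)=\frac1{N(u)}\sum_m w_m|\langle u,A_m\rangle-c|.$$
The restricted problem $1l/\mathbb R^2/R/\gamma/\sum$ is to minimize $f(l)$ subject to $l\cap int(R)=\emptyset$.

We write $l_{s,b}$ for the line with slope $s$ and intercept $b$, $O$ for the origin, and $|X|$ for Euclidean length. The norm is *smooth* if $B$ has only one supporting line at each boundary point. It is *strictly convex* if $\partial B$ contains no segment.

A line $l$ is **free** if it solves the restricted problem for some compact polygon $R$ with $l\cap R=\emptyset$. It is **strictly free** if $R$ can be chosen so that $l$ is the only solution.

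**Lemma 1** *A line is (strictly) free if and only if it is a (strict) local minimum of $f$. The region $R$ can always be taken to be a triangle.*

Proof: If $l$ misses $R$, then so do all nearby lines. This proves one direction.

For the converse, choose coordinates with $l=l_{0,0}$. The optimal intercepts for slope $s$ form an interval $I(s)$ of weighted medians, whose endpoints are continuous in $s$. Since $f$ is convex in the intercept, $0\in I(0)$.

Let $R_T$ be the triangle with vertices $(\pm T,1)$ and $(0,T)$. Suppose that for arbitrarily large $T$ there is a feasible line $l_T\ne l$ with $f(l_T)<f(l)$, or with $f(l_T)\le f(l)$ in the strict case. These lines meet a fixed bounded set, and every limit of them misses the half-plane $x_2>1$. Hence their slopes $s_T$ tend to $0$.

Let $b_T$ be the point of $I(s_T)$ nearest to $0$. Then $l_{s_T,b_T}\to l$ and $f(l_{s_T,b_T})\le f(l_T)$. In the first case this contradicts local minimality. In the strict case it forces $s_T=0$ for large $T$. Then $I(0)$ has more than one point, which contradicts strictness. QED

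### 2.2 Conditions for local minima

A **halving line** is a line through at least two facilities with weight less than $W/2$ in each of its open half-planes.

**Lemma 2** *Every strict local minimum is a halving line. If $\gamma$ is smooth, every local minimum is strict.*

Proof: Suppose $l$ contains at most one facility. Rotate $l$ about that facility, or about any point of $l$ if there is none. Near $l$ the objective has the form $\langle u,D\rangle/N(u)$ with a fixed vector $D$. After normalizing $\langle u,D\rangle=1$ it equals $1/N(u)$. A convex function has no strict local maximum, so $l$ is not a strict local minimum.

If $\gamma$ is smooth, $N$ is strictly convex on the line $\langle u,D\rangle=1$, and $l$ is not a local minimum at all. There are then only finitely many local minima. All are strict, since a non-strict one would be a limit of other local minima.

Finally, if an open side of $l$ has weight at least $W/2$, a small translation towards that side does not increase $f$. QED

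If $N$ is differentiable at $u$, let $t(u)=\nabla N(u)$. This is the unique point of $B$ with $\langle u,t(u)\rangle=N(u)$. A **balance** of the line $l=\{\langle u,X\rangle=c\}$ is a family of real numbers $\sigma_m$, with $\sigma_m=\operatorname{sign}(\langle u,A_m\rangle-c)$ for $A_m\notin l$, such that
$$\sum_m\sigma_mw_m=0\qquad\text{and}\qquad S:=\sum_m\sigma_mw_mA_m\in\mathbb R\,t(u).\tag{1}$$
The first equation gives $\langle u,S\rangle=f(l)N(u)$, so the second means $S=f(l)t(u)$. Reversing $u$ reverses all $\sigma_m$.

**Lemma 3** *Let $l$ contain exactly two facilities $P,Q$, and let $N$ be differentiable at its normal $u$. Then $l$ has a unique balance. If $|\sigma_P|<1$ and $|\sigma_Q|<1$, then $l$ is a strict local minimum.*

Proof: Put $t=t(u)$. Conditions (1) are two linear equations for $\sigma_P,\sigma_Q$. They are independent because $\det(Q-P,t)\neq0$.

Describe nearby lines by $(u',c')$ with $\langle u',t\rangle=N(u)$, and put $r_m=\langle u',A_m\rangle-c'$. For some $\varepsilon>0$,
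$$\sum_m w_m|r_m|\ \ge\ \sum_m\sigma_mw_mr_m+\varepsilon(|r_P|+|r_Q|)\ =\ f(l)N(u)+\varepsilon(|r_P|+|r_Q|).$$
The linear map $(u'-u,c'-c)\mapsto(r_P,r_Q)$ is injective on $t^\perp\times\mathbb R$. So the numerator of $f$ grows to first order in every direction, while $N(u')=N(u)+o(|u'-u|)$. QED

## 3 Norms with few free lines

The first part of the next theorem is essentially the decomposition into fundamental directions used in [Sch99].

**Theorem 1** *Let $M\ge3$.*

1. *For a block norm with $2G$ extreme points there are at most $G$ strictly free lines.*
2. *For every other norm, some instance has at least $M-1$ strictly free lines.*
3. *There is a norm, not a block norm, for which every instance has at most $4M+O(\log M)$ strictly free lines.*

Proof:

ad 1. For an extreme point $b$ of $B$, consider the lines that have a normal $u$ with $N(u)=\langle u,b\rangle=1$. Their parameters $(u,c)$ form a convex set on which $f$ is convex. So this family contains at most one strict local minimum. For a block norm, $G$ such families cover all lines.

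ad 2. The ball $B$ has infinitely many extreme points, and hence infinitely many exposed points by Straszewicz's theorem. Take $M-1$ antipodal pairs of them, with supporting lines that meet $B$ only there. These lines bound a centrally symmetric polygon $Z\supseteq B$ with $2(M-1)$ edges and no vertex in $B$.

Write $Z=\sum_{m<M}[-A_m,A_m]$. Give each $A_m$ weight $1$, and add $O$ with weight $M$. The unique best line with normal $u$ passes through $O$. Its value is $\max_{X\in Z}\langle u,X\rangle/N(u)\ge1$, with equality exactly for the edge normals of $Z$. So there are exactly $M-1$ global minima, and each is strict.

ad 3. Let $s_k=\exp(-4^k)$ for $k\geq 1$. Let $B$ be bounded by the tangents to the Euclidean unit circle with slopes $0,\infty,s_1,s_2,\dots$. As in part 1, each of the slope intervals $[-\infty,0]$, $[s_1,\infty]$ and $[s_{k+1},s_k]$ contains at most one strict local minimum. By Lemma 2 it suffices to count the $k$ for which $[s_{k+1},s_k]$ contains the slope $z_k$ of a line through two facilities.

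A positive difference of first coordinates lies in $[d,Md]$, where $d$ is one of the at most $M-1$ gaps between consecutive first coordinates. The same holds for second coordinates, with gaps $d'$. So for each such $k$ there are gaps with
$$|-\log z_k-(\log d-\log d')|\le\log M.$$
Regard $k$ as an edge joining $d$ and $d'$ in a bipartite multigraph on at most $2M-2$ vertices.

Consider a cycle whose edges $k$ all have the same parity. The alternating sum of the numbers $-\log z_k$ along it has absolute value at most $2M\log M$. On the other hand $-\log z_k\in[4^k,4^{k+1}]$, so this absolute value exceeds $4^k/2$ for the largest $k$ on the cycle. Hence the edges of each parity with $4^k>4M\log M$ form a forest. There are only $O(\log M)$ other values of $k$. QED

## 4 Smooth and strictly convex norms

**Theorem 2** *Let $\gamma$ be smooth and strictly convex, and let $M\ge3$. Every free line is strictly free, and the maximum number of free lines of $M$ weighted facilities is*
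$$U(M)=\binom M2-\Big\lfloor\frac{M-3}2\Big\rfloor .$$

By Lemmas 1 and 2, this follows from Lemmas 4 and 5 below.

### 4.1 The upper bound

We rotate a line about each facility, as is usual for unweighted halving lines [Lov71, ELSS73].

**Lemma 4** *There are at most $U(M)$ halving lines.*

Proof: Call an open half-plane *heavy* if its weight is at least $W/2$. Of two distinct parallel lines at least one has a heavy side, because two of their sides cover the plane. In particular, halving lines have distinct directions.

We first perturb the points and weights slightly, so that no three points are collinear and no subset has exactly half the weight. This loses no halving lines. Indeed, let $l$ be an original halving line and take a direction slightly before that of $l$. The weighted median for this direction is a point $P$ that came from $l$. Rotating about $P$ until the next facility is met gives a halving line of nearly the same direction as $l$.

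Now rotate a halving line $PQ$ clockwise by the same small angle about $P$ and about $Q$. One of the two resulting lines has a heavy side. Charge $PQ$ to its centre of rotation.

Let $\delta(P)$ be the least number of facilities on one side of a line through $P$ and no other facility. Start from such a line, with $\delta(P)$ facilities on its left, and rotate it counterclockwise about $P$ by $\pi$. Exactly $\delta(P)$ facilities pass from left to right. At each line charged to $P$, one side ceases to be heavy. The left side can do so at most $\delta(P)$ times. The right side can do so at most $\delta(P)+1$ times, since it must gain a facility to become heavy again. Thus $P$ is charged at most $2\delta(P)+1$ times.

Let $j\ge1$ and $2j+1\le M$. We claim that at least $2j+1$ facilities have $\delta<j$. The first $j$ and the last $j$ facilities in a generic direction have this property. If there were no others, then no swap of positions $j$ and $j+1$ could occur as the direction turns. The set of the first $j$ would never change, although a half turn reverses the order. This proves the claim.

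Since always $\delta\le(M-1)/2$, the number of halving lines is at most
$$M+2\sum_{j\ge1}\max\{M-2j-1,0\}.$$
This equals $2K^2+1$ for $M=2K+1$ and $2K^2+2K+2$ for $M=2K+2$. In both cases it is $U(M)$. QED

### 4.2 The construction

**Lemma 5** *If $\gamma$ is smooth and strictly convex and $M\ge3$, some instance has at least $U(M)$ strict local minima.*

We place pairs of facilities at rapidly decreasing distances from $O$. Nested scales also underlie the construction in [RWZ09]. The additional idea here is to choose the weights so that every line joining $O$ to a facility is exactly balanced for the given norm. A small rotation of such a line onto an inner facility then produces a local minimum.

Proof: The map $t$ is continuous, and $t(u)$ moves strictly counterclockwise when $u$ does. Choose linear coordinates with $t(0,1)=(0,1)$. For small $s$, the vector $t(-s,1)$ is a positive multiple of $(-g(s),1)$, where $g$ is continuous, strictly increasing, and $g(0)=0$.

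Let $K=\lfloor(M-1)/2\rfloor$. The constants in $O(\cdot)$ and $\asymp$ depend only on $K$ and $\gamma$. Fix a sufficiently small $\eta>0$, and consider positive numbers
$$1,\ \xi_1,\ \tau_1,\ \xi_2,\ \tau_2,\ \dots,\ \xi_K,\ \tau_K,$$
each at most $\eta$ times its predecessor. Steps 1 and 2 work for every such sequence. The sequence itself is chosen in Step 4.

*Step 1: The products $w_mA_m$.* Put $\tau_j^\pm=\tau_j$, except that $\tau_K^+=\zeta\tau_K$ with a parameter $\zeta\in[\frac12,2]$. Define $\theta_j^\pm>0$ by $g(\pm\theta_j^\pm)=\pm\tau_j^\pm$, and let
$$V_0=(0,1),\qquad V_j^\pm=(-1)^j\xi_j\,(\pm1,\theta_j^\pm)\quad(1\le j\le K).$$
The facilities will be $A_0=V_0/w_0$ and $A_j^\pm=V_j^\pm/w_j^\pm$, and we call the lower index the *level*. Let $l_0$ and $l_j^\pm$ be the lines joining them to $O$. For these lines the second condition in (1) involves only the vectors $V$, so we can satisfy it before choosing weights.

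Give $l_j^\pm$ the normal $(\mp\theta_j^\pm,1)$. A facility of level $i$ off this line has sign $(-1)^i$, except that the $A_i^\pm$ with $i>j$ and the same upper index have the opposite sign. Give $A_j^\pm$ itself the value $\sigma=(-1)^j(1-2q_j^\pm)$. With $Y=1+\sum_i\xi_i(\theta_i^++\theta_i^-)$ we get
$$S=(0,Y)-2q_j^\pm\xi_j(\pm1,\theta_j^\pm)-2\sum_{i>j}\xi_i(\pm1,\theta_i^\pm).$$
This is parallel to $(\mp\tau_j^\pm,1)$ exactly when
$$2q_j^\pm\xi_j(1+\tau_j^\pm\theta_j^\pm)+2\sum_{i>j}\xi_i(1+\tau_j^\pm\theta_i^\pm)=\tau_j^\pm Y.$$
We use this equation to define $q_j^\pm$. It gives
$$q_j^\pm=(1+O(\eta))\,\frac{\tau_j^\pm}{2\xi_j}\in(0,\tfrac12).\tag{2}$$

Give the vertical line $l_0$ the normal $(-1,0)$. Then $A_i^\pm$ has sign $\mp(-1)^i$. With the value $\sigma=\lambda$ at $A_0$ we get
$$S=(0,\lambda)+\sum_i\xi_i(-2,\theta_i^--\theta_i^+).$$
The first coordinate of $t(-1,0)$ is nonzero. So exactly one $\lambda$ makes $S$ parallel to $t(-1,0)$, and $\lambda=O(\eta)$.

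*Step 2: The weights.* Define
$$w_0=1,\qquad c_0^\pm=\frac{1\mp\lambda}2,\qquad w_j^\pm=\frac{c_{j-1}^\pm}{1-q_j^\pm},\qquad c_j^\pm=q_j^\pm w_j^\pm .$$
By (2), $c_K^+/c_K^-=(1+O(\eta))\zeta$. This ratio is continuous in $\zeta$, so we can choose $\zeta$ with $c_K^+=c_K^-=:c$. Since $w_j^\pm=c_{j-1}^\pm+c_j^\pm$, we have
$$\sum_{i>j}(-1)^iw_i^\pm=(-1)^Kc-(-1)^jc_j^\pm,\qquad w_0+\sum_{i\ge1}(-1)^i(w_i^++w_i^-)=2(-1)^Kc.$$
For $l_j^\pm$ it follows that
$$\sum\sigma w=2(-1)^Kc-2(-1)^jc_j^\pm-2\big((-1)^Kc-(-1)^jc_j^\pm\big)=0.$$
For $l_0$ the sum is $\lambda+c_0^+-c_0^-=0$. So every line $OP$, with $P$ a facility, has a balance.

Put $\Omega_j=\prod_{i\le j}\tau_i/\xi_i$ and $\rho_j=\xi_j/\Omega_{j-1}$, with $\Omega_0=\rho_0=1$. Both sequences are decreasing. For $P$ of level $j$, and $\sigma_P$ taken from the balance of $OP$, we have
$$|P|\asymp\rho_j,\qquad(1-|\sigma_P|)w_P\asymp\Omega_j,\qquad w_P\asymp\Omega_{j-1}\ \ (\text{the last for }j\ge1).\tag{3}$$
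These estimates are uniform in all parameters that do not appear in them.

*Step 3: Rotating a balanced line.* Let $l=OP$, and let $Q$ be a facility for which the angle $OPQ$ is small. Orient $l$ so that $Q$ is on its positive side, and rotate it about $P$ through this angle to $l'=PQ$. Let $t,t'$ be the corresponding points of $\partial B$, and let $\mathcal I$ be the set of facilities passed on the way. Assume that $l'$ contains no third facility. Assume also that every $A\in\mathcal I$ is passed by the ray that started as $PO$, and that $|A-P|=O(|Q-P|)$.

The balance of $l'$ arises from that of $l$ as follows. For $A\in\mathcal I$, the number $\sigma_Aw_A$ decreases by $\nu_A=2w_A$. The number $\sigma_Qw_Q$ decreases by some $\nu_Q$. The number $\sigma_Pw_P$ increases by the sum $\nu$ of all these amounts. The new vector $S$ is $f(l)t-\sum_{A\in\mathcal I\cup\{Q\}}\nu_A(A-P)$, and it must be parallel to $t'$. Therefore
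$$\nu_Q=\nu^*+O(w(\mathcal I)),\qquad \nu=\nu^*+O(w(\mathcal I)),\qquad\text{where }\ \nu^*=\frac{f(l)\det(t,t')}{\det(Q-P,t')}.\tag{4}$$
Here $w(\mathcal I)$ is the total weight of $\mathcal I$. Both determinants are positive for a counterclockwise rotation, and both are negative for a clockwise one. Thus $\nu^*>0$, and
$$\nu^*\asymp f(l)\,|\det(t,t')|\,/\,|Q-P|.$$
By Lemma 3, $l'$ is a strict local minimum provided that
$$0<\nu_Q<2w_Q\qquad\text{and}\qquad|\nu|<(1-|\sigma_P|)w_P.\tag{5}$$

*Step 4: Choosing the parameters.* For $k=1,\dots,K$ we choose first $\xi_k$ and then $\tau_k$. We ensure (5) for all $P$ of level less than $k$ and all $Q$ of level $k$, whatever the later parameters are.

The directions from $O$ to the facilities of level less than $k$ are already fixed, and they are distinct. By (3), for each such facility $A\ne P$, the angle between the lines $l$ and $PA$ has a positive lower bound depending only on earlier parameters. As $\xi_k\to0$, all facilities of level at least $k$ tend to $O$, and the angle $OPQ$ falls below this bound. By the signs found in Step 1, the other facility of level $k$ lies on the other side of $l$. Hence $\mathcal I$ contains only facilities of level greater than $k$, and $w(\mathcal I)=O(\Omega_k)$.

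The same comparison of angles, made at every level, shows that no three facilities are collinear. So the assumptions of Step 3 hold.

We have $f(l)=O(1)$, and $\det(t,t')\to0$ as $\xi_k\to0$. By (3) we can therefore fix $\xi_k$ so small that
$$\nu^*<\tfrac12\min\{w_Q,(1-|\sigma_P|)w_P\}.$$

With $\xi_k$ fixed, $|Q|\asymp\rho_k$ is bounded below, and the direction of $OQ$ stays away from that of $l$. So the distance from $Q$ to $l$, the angle of rotation, and $f(l)\ge w_Qd(Q,l)$ have positive lower bounds independent of $\tau_k$ and all later parameters. Since $t$ is continuous and strictly monotone, the same is true of $\nu^*$. But $\Omega_k\to0$ as $\tau_k\to0$. Fix $\tau_k$ so small that both error terms in (4) are less than $\nu^*/2$ in absolute value. Then (5) holds.

We impose one more condition on $\tau_K$. Let $P,Q$ be the two facilities of level $K$. As $\tau_K\to0$ they approach the horizontal axis, on opposite sides of $O$ and at distance $\asymp\rho_K$ from $O$. All other facilities stay away from this axis. Step 3 applies with $\mathcal I=\emptyset$ and gives $0<\nu_Q=\nu^*\to0$. So for small $\tau_K$ the balance of $PQ$ has $|\sigma_Q|<1$. The balance is unique, so exchanging $P$ and $Q$ gives $|\sigma_P|<1$ as well.

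*Step 5: Counting.* All pairs of facilities give strict local minima, except possibly the $K-1$ pairs within the levels $1,\dots,K-1$. For $M=2K+1$ these are $U(M)$ lines.

For $M=2K+2$, add a facility of very small weight at $O$. The lines found so far miss $O$, and their balances depend continuously on the new weight, so they remain strict local minima. Each line $OP$ now satisfies Lemma 3, with the balance of Step 2 and $\sigma_O=0$. Again at most $K-1=\lfloor(M-3)/2\rfloor$ pairs are missing. QED

## 5 The unweighted problem

In this section all weights equal $1$, and **the unit circle contains a $C^2$ arc of nonzero curvature**. This holds for $l_p$ with $1<p<\infty$. Let $L(M)$ be the maximum number of strictly free lines for at most $M$ facilities.

For even $n$, let $H(n)$ be the maximum number of halving lines of $n$ points, no three collinear. The *halving line conjecture* [ELSS73] states that $H(n)=n^{1+o(1)}$. Tóth [Tot01] proved that $H(n)\ge ne^{c_0\sqrt{\log n}}$ for some $c_0>0$ and all large even $n$. Dey [Dey98] proved $H(n)=O(n^{4/3})$, and the preprint [Ope26] lowers the exponent by a positive constant.

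The next theorem converts halving lines into local minima. Replacing points by short arithmetic progressions is an idea from [ELSS73, Tot01]. Here the spacings must also be matched to the curvature of the norm.

**Theorem 3** *For a norm as above, let $a$ be a positive integer and $n$ an even integer with $H(n)\ge a^2n\lceil\log_2n\rceil$. Then $L(3an)\ge a^2n$.*

Proof: Take $n$ points $p=(x_p,y_p)$ with $H(n)$ halving lines. We may assume that the $x_p$ are distinct.

*Step 1: Selecting halving lines.* Number the points from left to right in binary, using $\lceil\log_2n\rceil$ digits. Classify each halving pair by the first digit in which its two numbers differ. Some digit receives at least $a^2n$ pairs.

Group the points according to the digits before this one. In each group, choose a vertical line that has the points with digit $0$ strictly on its left and those with digit $1$ strictly on its right. Let $\alpha_p>0$ be the horizontal distance from $p$ to the line of its group. For each of our pairs $e=pq$ with $x_p<x_q$,
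$$\ell_e:=x_q-x_p=\alpha_p+\alpha_q,\qquad\mu_e:=\frac{\ell_e^2}{\alpha_p^2+\alpha_q^2}\in[1,2].$$
Hence there are $\mu\ge1$ and $h=an$ halving pairs with $\mu_e\in[\mu,\mu+1/a]$. Number them $e=1,\dots,h$ in the order of their slopes $s_1<\dots<s_h$.

*Step 2: Replacing points by progressions.* Let $J=\{-(a-1),-(a-3),\dots,a-1\}$, let $\varepsilon>0$ be small, and put $\Lambda=\mu/\varepsilon$. Replace each $p$ by the $a$ points $p_i=(x_p,\,y_p+i\varepsilon\alpha_p^2)$, $i\in J$.

For a selected pair $e=pq$ and $i\in J$, consider the line through $p_{-i}$ and $q_i$. Its slope is
$$s=s_e+i\varepsilon\ell_e/\mu_e.$$
Assign $\sigma=1$ to the points above this line and $\sigma=-1$ to those below. Assign $i(\mu/\mu_e-1)$ to $p_{-i}$ and the opposite value to $q_i$. These two values have modulus at most $(a-1)/a<1$.

The values of $\sigma$ sum to $i\mu/\mu_e$ over the progression of $p$, and to $-i\mu/\mu_e$ over that of $q$. The other progressions are split evenly between the two sides. Thus $\sum\sigma=0$, and the sum over the first coordinates $x$ is
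$$\sum\sigma x=D_e-i\ell_e\mu/\mu_e=D_e+\Lambda s_e-\Lambda s.$$
Here $D_e$ is the contribution of the other progressions, which depends on neither $i$ nor $\varepsilon$.

*Step 3: Removing the dependence on $e$.* For $r=1,\dots,h-1$, add the two points
$$\pm X_r\Big(1,\frac{s_r+s_{r+1}}2\Big),\qquad\text{where }\ 4X_r=D_{r+1}-D_r+\Lambda(s_{r+1}-s_r).$$
As $\varepsilon\to0$ we have $X_r\to\infty$. So for small $\varepsilon$ these two points lie on opposite sides of each of our $ah$ lines. They contribute $2X_r$ to $\sum\sigma x$ if $e\le r$, and $-2X_r$ if $e>r$. Fix such an $\varepsilon$. By the choice of the $X_r$, there is now a single number $X_0$ such that all $ah$ lines satisfy
$$\sum\sigma=0,\qquad\sum\sigma x=-\Lambda s-X_0.$$

*Step 4: Matching the norm.* Choose linear coordinates in which $(0,1)$ is an interior point of the curved arc, with horizontal tangent. Then $N$ is differentiable near $(0,1)$, and the first coordinate of $t(-z,1)$ is $-\kappa z+o(z)$ for some $\kappa>0$.

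Apply the map $(x,y)\mapsto(x,\omega y)$ to our points and lines. Then add the points $(X_0,Y)$ and $(0,-Y)$, where $Y=\Lambda/(2\kappa\omega)$, and let $\omega\to0$. The new points lie above and below all our lines, respectively. So $\sum\sigma=0$, and the first coordinate of $S$ is $-\Lambda s$. The image $l$ of the line has slope $\omega s$ and value $f(l)=(2+o(1))Y$. Hence the first coordinate of $f(l)t$ is $-\Lambda s+o(1)$.

Change the two values of $\sigma$ on $l$ by opposite amounts $o(1)$, so that these first coordinates agree. Since $\langle u,S\rangle=\langle u,f(l)t\rangle$ for $u=(-\omega s,1)$, the second coordinates agree too. We have a balance, and Lemma 3 applies for small $\omega$.

There are $an+2(h-1)+2=3an$ facilities and at least $ah=a^2n$ strict local minima. QED

**Theorem 4** *For a norm as above, there is $c>0$ such that for all large $M$*
$$Me^{c\sqrt{\log M}}\ \le\ L(M)\ \le\ 3\max_{n\le M+2}H(n).$$
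*Moreover, $L(M)=M^{1+o(1)}$ if and only if the halving line conjecture holds.*

Proof: For the upper bound, consider $M'\le M$ facilities. By Lemma 2 and the perturbation in Lemma 4, it suffices to count the lines spanned by $M'$ points in general position that have at most $M'/2$ points on each side. We may assume that none is vertical.

The numbers of points on the two sides differ by some $j\in\{0,1,2\}$ with $j\equiv M'\pmod 2$. At most $H(M')$ lines have $j=0$. For $j>0$, adding $j$ points far below turns all lines whose upper side is larger into halving lines. Adding $j$ points far above does the same for the others. So at most $2H(M'+j)$ lines have difference $j$, and the upper bound follows.

For the lower bound, let $a=\lfloor\exp(\frac{c_0}3\sqrt{\log M})\rfloor$, and let $n$ be the largest even integer with $3an\le M$. Since $\log n\sim\log M$, Tóth's bound gives the hypothesis of Theorem 3 for large $M$. Thus $L(M)\ge a^2n\ge aM/4$.

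If the conjecture holds, these bounds give $L(M)=M^{1+o(1)}$. If it fails, then $H(n)\ge n^{1+\beta}$ for some $\beta>0$ and infinitely many $n$. Theorem 3 with $a=\lfloor n^{\beta/3}\rfloor$ and $M=3an$ then gives $L(M)\ge aM/3$ for infinitely many $M$, and $a$ is at least a fixed positive power of $M$. QED

## 6 Extensions

- Schöbel also considers several forbidden polygons, and polygons that the line must meet. An optimal line that misses every forbidden polygon and meets the interior of every required one is a local minimum of $f$. By Lemma 1, these more general restrictions produce no further free lines.

- Suppose one wants to compute the non-tangent candidates once, before the forbidden region is known. For a smooth norm, Lemmas 1 and 2 show that the smallest valid list consists exactly of the local minima. If the norm is also strictly convex, Theorem 2 gives its worst-case length.

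We have not determined the order of $L(M)$, which by Theorem 4 would settle the halving line conjecture. We also leave open which growth rates between linear and quadratic occur for general norms, and the corresponding exact count for hyperplanes.

## References

[Dey98] T.K. Dey. Improved bounds for planar $k$-sets and related problems. *Discrete & Computational Geometry*, 19:373–382, 1998.

[ELSS73] P. Erdős, L. Lovász, A. Simmons, and E.G. Straus. Dissection graphs of planar point sets. In *A Survey of Combinatorial Theory*, pages 139–149. North-Holland, 1973.

[KM93] N.M. Korneenko and H. Martini. Hyperplane approximation and related topics. In J. Pach, editor, *New Trends in Discrete and Computational Geometry*, pages 135–162. Springer, 1993.

[Kri92] N. Krivulin. An analysis of the least median of squares regression problem. In *Computational Statistics*, volume 1, pages 471–476. Physica-Verlag, 1992. arXiv:1210.4963.

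[Lov71] L. Lovász. On the number of halving lines. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, 14:107–108, 1971.

[LZ14] G. Lerman and T. Zhang. $l_p$-recovery of the most significant subspace among multiple subspaces with outliers. *Constructive Approximation*, 40, 2014. arXiv:1012.4116.

[MN80] J.G. Morris and J.P. Norback. A simple approach to linear facility location. *Transportation Science*, 14(1):1–8, 1980.

[MS98] H. Martini and A. Schöbel. Median hyperplanes in normed spaces — a survey. *Discrete Applied Mathematics*, 89:181–195, 1998.

[Ope26] OpenAI. A power saving for planar halving lines. Preprint, github.com/openai/math, 2026.

[RWZ09] T. Rörig, N. Witte, and G.M. Ziegler. Zonotopes with large 2D-cuts. *Discrete & Computational Geometry*, 42, 2009. arXiv:0710.3116.

[Sch99] A. Schöbel. Solving restricted line location problems via a dual interpretation. *Discrete Applied Mathematics*, 93:109–125, 1999.

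[Tot01] G. Tóth. Point sets with many $k$-sets. *Discrete & Computational Geometry*, 26:187–194, 2001.

[YKII88] P. Yamamoto, K. Kato, K. Imai, and H. Imai. Algorithms for vertical and orthogonal $L_1$ linear approximation of points. In *Proc. 4th Annual Symposium on Computational Geometry*, pages 352–361, 1988.
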